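\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb R^e \!/\mathbb R {\bf 1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dtr}{d_{\rm tr}}
\DeclareMathOperator{\tconv}{tconv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Sampling from Tropical Polytopes with Extra Vertices:\\ A Threshold at Roundness Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
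\maketitle

\begin{abstract}
Yoshida, Miura and Barnhill introduced Hit and Run (HAR) samplers for tropical polytopes in $\T$ and analyzed them on polytropes, which have $e$ vertices. We ask how many more vertices an efficient uniform sampler can handle. Suppose that a tropical polytope has $e+k$ vertices and lies between two given concentric tropical balls whose radii have a fixed ratio $\rho>1$. For $\rho<2$ we obtain an exactly uniform point from at most $(2-\rho)^{-k}$ uniform points of one polytrope on average. Under randomized Gap-ETH, exponential dependence on $k$ is necessary. For $\rho>2$, randomized SETH rules out time $O(e^{k-\eta})$ for every fixed $k\geq3$ and $\eta>0$, so enumerating the cells is optimal up to a fixed polynomial factor. The same time bounds hold for volume estimation. For $\rho>2$ we also construct, unconditionally, tropical polytopes with $e+1$ vertices on which every HAR sampler that moves to a uniform point of a segment and preserves the uniform distribution needs exponentially many steps. The case $\rho=2$ remains open.
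\end{abstract}

\section{Introduction}

A Hit and Run (HAR) sampler explores a set by drawing a line segment through its current position and moving to a random point of that segment.

In 1984, Smith studied the convergence of this method in Euclidean space~\cite{Smith}. In 1991, Dyer, Frieze and Kannan showed that sampling from a convex body and estimating its volume take polynomial time~\cite{DFK}, and in 2006, Lov\'asz and Vempala proved that HAR mixes rapidly from any interior point~\cite{LV}. Tropical polytopes are usually not convex in the ordinary sense. In 2017, Gaubert and MacCaig proved that approximating their volume is NP-hard~\cite{GM}.

In 2022, Yoshida, Miura and Barnhill proposed HAR samplers that move along tropical line segments in $\T$~\cite{YMB}. Their uniformity proofs concern {\em polytropes}, the tropical polytopes that are also classically convex, which have $e$ vertices. They report that one of their samplers appears to mix poorly with more than $e$ vertices \cite[Remark 3.11]{YMB}. They close by asking for symmetric rules for drawing segments and by proposing an application to volume estimation. In 2023, the same authors treated general tropical polytopes by rejection from an enclosing tropical ball and by enumeration of tropical simplices~\cite{BYM}.

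These results leave open how far beyond $e$ vertices efficient sampling can go. We call a tropical polytope {\em $\rho$-round} if it lies between the tropical balls of radii $1$ and $\rho$ around the origin. If it has $e+k$ vertices, then up to polynomial factors rejection costs at most $\rho^{e}$ and enumeration costs at most $e^k$. The reduction in~\cite{GM} thickens a tropical polytope by a very small ball, and it keeps neither $k$ nor $\rho$ bounded.

We show that the dependence on $k$ changes at $\rho=2$. The reason is that if $\min x=0$ and $\max x\leq\rho<2$, then every value in $[\rho-1,1]$ is within distance $1$ of all coordinates of $x$. A coordinate that needs an extra vertex can be moved into this interval, where it needs none, and an assignment problem recovers which coordinates were moved. For $\rho>2$ the interval is empty, and one extra vertex can encode a choice among many unrelated alternatives. Our main result is the following. The randomized exponential time hypotheses that it uses are recalled in Section~\ref{sec:lower}.

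\begin{theorem*}
Fix a rational $\rho>1$. Consider uniform sampling and volume estimation, at a sufficiently small constant accuracy, for $\rho$-round tropical polytopes in $\T$ given by $e+k$ rational vertices.
\begin{enumerate}
\item If $\rho<2$, both tasks take time $(2-\rho)^{-k}$ times a polynomial in the input size. Under Gap-ETH, this factor cannot be replaced by $2^{c(\rho-1)k}$, where $c>0$ is an absolute constant.
\item If $\rho>2$, both tasks take time $e^k$ times a polynomial in the input size. Under SETH, neither can be done in time $O(e^{k-\eta})$ for any fixed $k\geq3$ and $\eta>0$, even if all entries of the vertices come from a fixed set of four numbers.
\end{enumerate}
\end{theorem*}

Only the upper bound in the second part is routine. Under these hypotheses, a polynomial time sampler can handle logarithmically many extra vertices when $\rho<2$, boundedly many when $\rho>2$, and no more (Corollary~\ref{cor:regimes}). We also prove a limitation that needs no hypothesis. For $\rho>2$, a single extra vertex can make HAR exponentially slow for {\em every} rule of drawing segments that preserves the uniform distribution (Theorem~\ref{thm:slow}).

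Section~\ref{sec:basics} fixes notation. Section~\ref{sec:upper} gives the algorithms, Section~\ref{sec:lower} gives the lower bounds for arbitrary algorithms, and Section~\ref{sec:har} gives the lower bound for HAR.

\section{Tropical Basics}\label{sec:basics}

We use the max-plus operations $a\oplus b=\max\{a,b\}$ and $a\odot b=a+b$. The letter $e\geq2$ always denotes the number of coordinates, and we write $\exp$ for the exponential function. We put $[n]=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$.

\begin{definition}[Tropical Polytopes and Balls]
For a finite list $V\subset\T$, whose members we call {\em vertices}, let
\[
\tconv(V)=\Big\{\bigoplus_{v\in V}\lambda_v\odot v \;\Big|\; \lambda_v\in\R\Big\}.
\]
The tropical metric is $\dtr(x,y)=\max(x-y)-\min(x-y)$, and $B_r=\{x\mid \dtr(x,0)\leq r\}$. A tropical polytope $\PP$ is {\em $\rho$-round} if $B_1\subseteq\PP\subseteq B_\rho$.
\end{definition}

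A tropical polytope between two given concentric balls of radii $r$ and $\rho r$ becomes $\rho$-round after a translation and a dilation. Volume on $\T$ is Lebesgue measure in the chart $x_i=0$, which does not depend on $i$. If we normalize points by $\min x=0$ or by $\max x=0$, then the volume of a set is the sum of its $(e-1)$-dimensional volumes in the $e$ coordinate hyperplanes.

\begin{definition}[Covering]
A vertex $v$ {\em covers} the coordinate $i$ at the point $x$ if $v_i-x_i=\max_j(v_j-x_j)$, that is, if
\[
x_i-x_j\leq v_i-v_j\qquad\mbox{for all } j.
\]
A point is {\em generic} if every vertex covers exactly one coordinate there.
\end{definition}

Almost every point is generic. We use the following membership test of Develin and Sturmfels.

\begin{lemma}[\cite{DS}]\label{lm:member}
A point $x$ lies in $\tconv(V)$ if and only if every coordinate is covered at $x$ by some $v\in V$.
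\end{lemma}

\begin{lemma}\label{lm:round}
The polytope $\tconv(V)$ is $\rho$-round if and only if $V\subset B_\rho$ and, for every coordinate $i$, there is a vertex $v^i\in V$ with
\begin{equation}\label{eq:own}
v^i_i-v^i_j\geq1\qquad\mbox{for all } j\neq i.
\end{equation}
\end{lemma}
\begin{proof}
The ball $B_\rho$ is tropically convex, so it contains $\tconv(V)$ exactly when it contains $V$. A vertex satisfying \eqref{eq:own} covers $i$ at every point of $B_1$. Conversely, the $i$-th unit vector lies in $B_1$, and a vertex that covers $i$ there satisfies \eqref{eq:own}.
\end{proof}

The vertices $v^1,\ldots,v^e$ are distinct. We fix them and call the other $k$ vertices {\em extra}.

\begin{definition}[Accuracy]
An algorithm {\em samples from $\PP$ with accuracy $\varepsilon$} if its output $Y$ can be coupled with a uniform point $X$ of $\PP$ so that $\Pr[\dtr(X,Y)>\varepsilon]\leq\varepsilon$. It {\em estimates the volume with accuracy $\varepsilon$} if its output is within a factor $1+\varepsilon$ of $\vol(\PP)$ with probability at least $3/4$.
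\end{definition}

This weak notion of sampling allows rational outputs and strengthens our lower bounds. Before rounding, our algorithms are also accurate in total variation. They use the following classical result.

\begin{theorem}[\cite{DFK,LV}]\label{thm:convex}
Consider a full-dimensional classical polytope given by rational inequalities. Its volume can be estimated with accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. A point within total variation distance $\varepsilon$ of uniform can be generated in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{theorem}

As usual, we describe samplers with random real numbers, which are truncated to polynomially many bits in an implementation.

\section{Sampling from a Tropical Polytope with Extra Vertices}\label{sec:upper}

\subsection{Sampling Cell by Cell}

We first record the cost of enumeration. It follows from the cell decomposition of~\cite{DS}, and a related method using simplices appears in~\cite{BYM}.

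\begin{proposition}\label{prop:cells}
Let $\PP\subset\T$ have positive volume and $e+k$ rational vertices. Sampling and volume estimation with accuracy $\varepsilon$ take time $\binom{e+k-1}{k}\leq e^k$ times a polynomial in the input size and $1/\varepsilon$.
\end{proposition}
\begin{proof}
There are $\binom{e+k-1}{k}$ vectors $\nu$ of $e$ positive integers with sum $e+k$. For each of them, solve a transportation problem to find a map $\sigma_\nu:V\to[e]$ that maximizes $\sum_v v_{\sigma(v)}$ subject to $|\sigma^{-1}(i)|=\nu_i$. Let $\PP_\nu$ be the set of points at which every $v$ covers $\sigma_\nu(v)$. It is a classical polytope, and $\PP_\nu\subseteq\PP$ by Lemma~\ref{lm:member}.

Let $x\in\PP$ be generic, let $\sigma(v)$ be the coordinate that $v$ covers at $x$, and put $\nu_i=|\sigma^{-1}(i)|$. Then $\sigma$ is the unique maximizer of $\sum_v(v_{\sigma(v)}-x_{\sigma(v)})$. Since $\sum_v x_{\sigma(v)}$ depends only on $\nu$, we have $\sigma=\sigma_\nu$. Thus $x$ lies in exactly one $\PP_\nu$. Now discard the cells that are not full-dimensional and estimate the volumes of the others by Theorem~\ref{thm:convex}, taking medians to reduce the failure probability. To sample, choose a cell in proportion to its estimate and sample from that cell.
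\end{proof}

\subsection{Sampling by Lifting from a Polytrope}

In this subsection $\PP$ is $\rho$-round with $\rho=1+\delta$ and $0<\delta<1$, and points are normalized by $\min x=0$. Let $W$ be the ordered list of extra vertices. The {\em central polytrope} is
\[
\QQ=\{x\mid x_i-x_j\leq v^i_i-v^i_j\mbox{ for all } i,j\}.
\]
It satisfies $B_1\subseteq\QQ\subseteq\PP$. For $x\in\PP$, let $I(x)$ be the set of coordinates $i$ that $v^i$ does not cover at $x$.

\begin{lemma}\label{lm:high}
If $x\in\PP$ and $i\in I(x)$, then $x_i>1$ and some extra vertex covers $i$ at $x$.
\end{lemma}
\begin{proof}
For some $j$ we have $x_i-x_j>v^i_i-v^i_j\geq1$, so $x_i>1$. If $v^j$ covered $i$ for some $j\neq i$, then $x_i-x_j\leq v^j_i-v^j_j\leq-1$. This would give $x_j>2>\rho$. By Lemma~\ref{lm:member}, an extra vertex therefore covers $i$.
\end{proof}

For each $i\in I(x)$ take the first member of $W$ that covers $i$, and let $U(x)\subseteq W$ be the set of these vertices. If $x$ is generic, then $|U(x)|=|I(x)|$. The next lemma lowers $x$ into $\QQ$ in such a way that $U(x)$ is enough to recover $I(x)$.

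\begin{lemma}\label{lm:recover}
Let $x\in\PP$ be generic, and put $I=I(x)$ and $U=U(x)$. Let $y$ agree with $x$ outside $I$, and let $\delta<y_i\leq1$ for $i\in I$. Then $y\in\QQ$. Moreover, if $Z=\{j\mid y_j\leq1\}$, then every injection $\tau:U\to Z$ that maximizes $\sum_{w\in U}w_{\tau(w)}$ has image $I$.
\end{lemma}
\begin{proof}
If $i\in I$, then $y_i-y_j\leq1$ for every $j$. If $j\in I$, then $y_i-y_j\leq\rho-\delta=1$ for every $i$. By \eqref{eq:own}, every inequality of $\QQ$ that involves a coordinate in $I$ holds at $y$. The other inequalities hold at $x$, and hence at $y$.

Let $\sigma:U\to I\subseteq Z$ be the bijection that sends $w$ to the coordinate it covers at $x$. Let $\tau:U\to Z$ be an injection with image $I'\neq I$. Summing $w_{\sigma(w)}-x_{\sigma(w)}\geq w_{\tau(w)}-x_{\tau(w)}$ over $U$ gives
\[
\sum_{w\in U}w_{\sigma(w)}-\sum_{w\in U}w_{\tau(w)}\geq\sum_{i\in I\setminus I'}x_i-\sum_{j\in I'\setminus I}x_j.
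\]
The two sums on the right have the same positive number of terms. Each term of the first exceeds $1$ by Lemma~\ref{lm:high}, and each term of the second satisfies $x_j=y_j\leq1$. So $\tau$ is not a maximizer.
\end{proof}

Algorithm~\ref{alg:lift} reverses this operation. Its last test accepts only the canonical way of producing a point, as in the method of Karp, Luby and Madras for unions of sets~\cite{KLM}.

\begin{algorithm}
\caption{Sampling from $\PP$ by Lifting from $\QQ$}\label{alg:lift}
\begin{algorithmic}
\State {\bf Input:} A $(1+\delta)$-round tropical polytope $\PP$ with $0<\delta<1$.
\State {\bf Output:} A random point $x\in\PP$.
\Loop
\State Draw $y$ uniformly from $\QQ$, with $\min y=0$. Set $Z=\{j\mid y_j\leq1\}$.
\State Form $U$ by keeping each $w\in W$ independently with probability $\delta$.
\State If $|U|>|Z|$, begin a new trial.
\State Find an injection $\tau:U\to Z$ maximizing $\sum_{w\in U} w_{\tau(w)}$. Set $I=\tau(U)$.
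\State If $y_i\leq\delta$ for some $i\in I$, begin a new trial.
\State Set $x_j=y_j$ for $j\notin I$.
\State Draw $x_i$ for $i\in I$ independently and uniformly from $(1,1+\delta)$.
\State If $x\in\PP$, $I(x)=I$ and $U(x)=U$, {\bf return} $x$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lift}
Let $\PP$ be $\rho$-round with $e+k$ vertices, where $1<\rho<2$. Algorithm~\ref{alg:lift} returns an exactly uniform point of $\PP$. Each trial succeeds with probability
\begin{equation}\label{eq:accept}
p=(2-\rho)^k\,\frac{\vol(\PP)}{\vol(\QQ)}\geq(2-\rho)^k.
\end{equation}
In particular, $\vol(\PP)\leq(2-\rho)^{-k}\vol(\QQ)$ in every dimension. For fixed rational $\rho$ and rational vertices, sampling and volume estimation with accuracy $\varepsilon$ take time $(2-\rho)^{-k}$ times a polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
A trial never changes a zero coordinate of $y$. So $x$ and $y$ lie in the same coordinate hyperplane, and the output of a trial has a density, of total mass $p$. Fix a generic $x\in\PP$ and put $q=|I(x)|=|U(x)|$. A trial can return $x$ only if $U=U(x)$, the point $y$ agrees with $x$ outside $I(x)$, and $y_i\in(\delta,1]$ for $i\in I(x)$. By Lemma~\ref{lm:recover}, every such $y$ lies in $\QQ$ and leads to $I=I(x)$. The density at $x$ is therefore
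\[
\delta^q(1-\delta)^{k-q}\cdot\frac{(1-\delta)^q}{\vol(\QQ)}\cdot\delta^{-q}=\frac{(2-\rho)^k}{\vol(\QQ)}.
\]
The three factors come from choosing $U$, choosing $y$, and drawing the new coordinates. The result does not depend on $x$. This proves uniformity and \eqref{eq:accept}, and $p\leq1$ is the volume inequality.

A trial needs one sample from $\QQ$, one assignment problem and polynomially many comparisons. To sample, run $O((2-\rho)^{-k}\log(2/\varepsilon))$ trials. To estimate the volume, estimate $p$ from $O((2-\rho)^{-k}\varepsilon^{-2})$ trials, estimate $\vol(\QQ)$, and use \eqref{eq:accept}. In both cases Theorem~\ref{thm:convex} supplies, in polynomial time each, samples from $\QQ$ whose error is a small multiple of $\varepsilon$ divided by the number of trials.

Finally, every test on real numbers compares a difference of two coordinates with one of polynomially many rational numbers. Since $\QQ$ is convex and contains $B_1$, the difference $y_i-y_j$ has density at most $e$, and each new coordinate has density $1/\delta$. Truncation to polynomially many bits thus changes a test with exponentially small probability.
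\end{proof}

\begin{example}
Let $v^1=(3/2,0,1/2)$, $v^2=(0,1,0)$, $v^3=(0,0,1)$ and $w=(3/2,1/2,0)$, so that $\rho=3/2$ and $k=1$. At $x=(5/4,1/2,0)$ we have $I(x)=\{1\}$ and $U(x)=\{w\}$. This point is lifted from the points $(t,1/2,0)$ with $1/2<t\leq1$. Here $\vol(\QQ)=27/8$ and $\vol(\PP)=30/8$, so a trial succeeds with probability $5/9$.
\end{example}

\section{Lower Bounds for Sampling from a Tropical Polytope}\label{sec:lower}

We use three standard hypotheses, always for randomized algorithms with bounded error.

\begin{itemize}
\item The {\em Exponential Time Hypothesis} (ETH) says that for some $c>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{cN})$~\cite{IP}.
\item The {\em Strong} ETH (SETH) says that for every $\eta>0$ there is a $q$ such that $q$-SAT cannot be decided in time $O(2^{(1-\eta)N})$~\cite{IP}. It implies ETH.
\item {\em Gap-ETH} \cite{Dinur,MR} asserts an exponential lower bound for distinguishing satisfiable 3-CNF formulas with $O(N)$ clauses from those in which every assignment violates some fixed fraction of the clauses.
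\end{itemize}

Let $\alpha(G)$ denote the independence number of a graph. By the linear size reductions of Papadimitriou and Yannakakis~\cite{PY}, Gap-ETH implies the following statement, which is the form we use.
\begin{quote}
$(*)$ There are a rational $c_0\in(0,1)$ and an integer $\Delta$ such that no algorithm running in time $O(2^{c_0N})$ distinguishes $\alpha(G)\geq a$ from $\alpha(G)\leq a-c_0N$, given an integer $a$ and a graph $G$ with $N$ nodes and maximum degree at most $\Delta$.
\end{quote}

Both of our reductions replicate coordinates until good solutions carry most of the volume. This way of proving that sampling is hard goes back to Jerrum, Valiant and Vazirani~\cite{JVV}.

\subsection{Describing a Tropical Polytope by Depths}

\begin{definition}[Depth]
The {\em depth} of the coordinate $l$ at $x\in\T$ is $u_l(x)=\max x-x_l$. The depth of a block of coordinates is the largest depth of its members.
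\end{definition}

Depths are $1$-Lipschitz for $\dtr$. A vertex $v$ covers $l$ exactly when $u_j-u_l\leq v_l-v_j$ for all $j$.

Our constructions assign to each coordinate $l$ a {\em bound} $b_l\in[1,\rho]$. The {\em standard vertex} of $l$ has entry $0$ at $l$ and entry $-b_j$ at each $j\neq l$. Put
\[
\OO=\{x\mid u_l(x)<b_l\mbox{ for all } l\}.
\]
This set is both classically and tropically convex, and so is its closure.

\begin{lemma}\label{lm:depth}
Suppose that every $v\in V$ has $\max v=0$ and $v_l\geq-b_l$ for all $l$, and that $V$ contains vertices satisfying \eqref{eq:own}. Then $\tconv(V)$ is $\rho$-round and is contained in $\OO$ up to a null set. At every $x\in\OO$ the following hold.
\begin{enumerate}
\item A vertex with $v_l=-b_l$ does not cover $l$.
\item A vertex with $v_l=0$ covers $l$ if and only if $u_j\leq u_l-v_j$ for all $j$ with $v_j>-b_j$. In particular, the standard vertex of $l$ covers $l$.
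\end{enumerate}
\end{lemma}
\begin{proof}
Roundness follows from Lemma~\ref{lm:round}. The closure of $\OO$ contains $V$, and hence $\tconv(V)$. For the first claim, choose $j$ with $v_j=0$. If $v$ covered $l$, then $u_l\geq u_j+b_l\geq b_l$. For the second claim, the omitted inequalities read $u_j\leq u_l+b_j$, and they hold throughout $\OO$.
\end{proof}

The next lemma lets us ignore the condition $\min u=0$ when we compute volumes. We write $|C|$ for Lebesgue measure in $\R^e$.

\begin{lemma}\label{lm:transfer}
Let $C=[0,1]\times C'$ be a compact subset of $\R^e_{\geq0}$ that is star-shaped about ${\bf 1}$, and let $\widehat C=\{x\in\T\mid u(x)\in C\}$. Then
\[
|C|\leq\vol(\widehat C)\leq e\,|C|.
\]
\end{lemma}
\begin{proof}
Let $f_l$ be the $(e-1)$-dimensional volume of $C\cap\{u_l=0\}$. Then $\vol(\widehat C)=\sum_lf_l$, and the term of the first coordinate equals $|C|$. The pyramid with apex ${\bf 1}$ over $C\cap\{u_l=0\}$ lies in $C$ and has volume $f_l/e$. On this pyramid $u_l$ is a smallest coordinate, so different pyramids overlap in null sets.
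\end{proof}

\subsection{Roundness Above Two}\label{sec:above}

Let $\rho=2+\gamma$ with $0<\gamma\leq1$. We build a polytope in which each of $k$ extra vertices chooses one of $n\geq2$ alternatives. Its coordinates are:
\begin{itemize}
\item a coordinate $0$, with bound $1$;
\item for each $a\in[k]$ and $j\in[n]$, a coordinate $z_{aj}$ with bound $1$ and a block $Y_{aj}$ of $D\geq1$ coordinates with bound $\rho$;
\item a set $R$ of $M$ coordinates with bound $\rho$, where $0\leq6M\leq D$.
\end{itemize}
Thus $e=1+kn(D+1)+M$. We are also given arbitrary subsets $S_{aj}\subseteq R$. Start from the $e$ standard vertices and make two changes for each pair $(a,j)$:
\begin{itemize}
\item in the vertex of $z_{aj}$, set the entries on $Y_{aj}$ to $-1$;
\item in the vertex of each $r\in S_{aj}$, set the entries on $Y_{aj}$ to $-2$.
\end{itemize}
For each $a\in[k]$, add an extra vertex $w^a$ with entry $0$ at $z_{a1},\ldots,z_{an}$ and entry $-b_l$ at every other coordinate $l$. Let $\PP$ be the tropical convex hull of these $e+k$ vertices. It is $\rho$-round by Lemma~\ref{lm:depth}.

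Write $h_{aj}=\max_{y\in Y_{aj}}u_y$. By Lemmas~\ref{lm:member} and~\ref{lm:depth}, a point of $\OO$ lies in $\PP$ if and only if, for all $a$ and $j$,
\begin{align}
&h_{aj}\leq u_{z_{aj}}+1\quad\mbox{or}\quad u_{z_{aj}}=\max_{j'}u_{z_{aj'}},\label{eq:choose}\\
&h_{aj}\leq u_r+2\quad\mbox{for all } r\in S_{aj}.\label{eq:test}
\end{align}
The first alternative in \eqref{eq:choose} forces $h_{aj}\leq2$, and then \eqref{eq:test} holds automatically. So a block can go below depth $2$ only if its coordinate $z_{aj}$ is deepest in its group. When it does, it shortens the range of the coordinates in $S_{aj}$.

For $J=(J_1,\ldots,J_k)\in[n]^k$, let $C_J\subseteq\prod_l[0,b_l]$ be defined by
\begin{align}
u_{z_{aj}}\leq u_{z_{aJ_a}}\quad\mbox{and}\quad h_{aj}&\leq u_{z_{aj}}+1&&(a\in[k],\ j\neq J_a),\label{eq:C1}\\
h_{aJ_a}&\leq u_r+2&&(a\in[k],\ r\in S_{aJ_a}).\label{eq:C2}
\end{align}
Up to null sets, $\PP$ is the disjoint union of the sets $\PP_J=\widehat{C_J}$. Each $C_J$ is convex, contains ${\bf 1}$, and leaves $u_0$ free, so Lemma~\ref{lm:transfer} applies. It still applies after we add an inequality $h_{aJ_a}\leq2+\gamma/2$.

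\begin{proposition}\label{prop:weights}
Let $\kappa(J)=|S_{1J_1}\cup\cdots\cup S_{kJ_k}|$. There is a number $\theta>0$, independent of $J$ and of the sets $S_{aj}$, such that $\theta_J=\theta\,(2/\rho)^{\kappa(J)}$ satisfies
\[
\theta_J\leq\vol(\PP_J)\leq e\,2^k\theta_J.
\]
For each $a$, the part of $\PP_J$ where $h_{aJ_a}\leq2+\gamma/2$ has volume at most $e\,2^k\exp(-M\gamma/4)\,\theta_J$.
\end{proposition}
\begin{proof}
The systems \eqref{eq:C1} and \eqref{eq:C2} involve disjoint sets of variables. By symmetry, the solutions of \eqref{eq:C1} have a volume $\Lambda>0$ that does not depend on $J$. Choose the coordinates in the blocks $Y_{aJ_a}$ independently and uniformly from $[0,\rho]$, and put $\xi_a=\rho-h_{aJ_a}$. By \eqref{eq:C2}, the coordinate $u_r$ ranges over $[\tau_r,\rho]$, where $\tau_r$ is the largest value of $(\gamma-\xi_a)_+$ over those $a$ with $r\in S_{aJ_a}$. If there is no such $a$, then $\tau_r=0$. Hence
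\[
|C_J|=\theta\;\mathbb{E}\prod_{r\in R}\frac{\rho-\tau_r}{\rho},\qquad\mbox{where }\theta=\Lambda\rho^{kD+M}.
\]
Each of the $\kappa(J)\leq M$ coordinates in the union satisfies $2\leq\rho-\tau_r\leq2+\sum_a\xi_a$. Therefore
\[
(2/\rho)^{\kappa(J)}\leq\prod_{r\in R}\frac{\rho-\tau_r}{\rho}\leq(2/\rho)^{\kappa(J)}\prod_{a=1}^k\exp(M\xi_a/2).
\]
The $\xi_a$ are independent, and for $t\geq0$ we have
\[
\Pr[\xi_a\geq t]=(1-t/\rho)_+^D\leq\exp(-Dt/\rho).
\]
Since $D/\rho\geq2M$, it follows that $\mathbb{E}\exp(M\xi_a)\leq2$. In particular,
\[
\mathbb{E}\exp(M\xi_a/2)\leq2\quad\mbox{and}\quad\mathbb{E}\big[\exp(M\xi_a/2)\,;\,\xi_a\geq\gamma/2\big]\leq2\exp(-M\gamma/4).
\]
The condition $h_{aJ_a}\leq2+\gamma/2$ is the same as $\xi_a\geq\gamma/2$. Lemma~\ref{lm:transfer} now gives all three bounds.
\end{proof}

Thus the uniform distribution favors choices $J$ whose sets have a small union. We encode satisfiability in this union by splitting the variables into $k$ groups, following P\u{a}tra\c{s}cu and Williams~\cite{PW}.

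\begin{lemma}\label{lm:sat}
Fix a rational $\rho=2+\gamma\in(2,3]$. Let $F$ be a CNF formula with $N$ variables and $m\geq1$ clauses, and let $1\leq k\leq N$. There is an integer $e$ with $N\leq e\leq2^{N/k}(N+m)^{O(1)}$ such that satisfiability of $F$ can be decided with bounded error from either
\begin{enumerate}
\item one sample with accuracy $\gamma/4$, or
\item a constant number of volume estimates with accuracy $1$,
\end{enumerate}
for $\rho$-round tropical polytopes in $\T$ with $e+k$ vertices and entries in $\{0,-1,-2,-\rho\}$. The remaining work takes time $e^2(N+m)^{O(1)}$.
\end{lemma}
\begin{proof}
After adding unused variables, split the variables into $k$ groups of size $\lceil N/k\rceil$. Index the assignments of each group by $[n]$, where $n=2^{\lceil N/k\rceil}$. Then $J\in[n]^k$ is a full assignment. Let ${\rm sat}(J)$ be the number of clauses that it satisfies, and let ${\rm opt}=\max_J{\rm sat}(J)$.

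Let $R$ consist of $L$ copies of each pair $(K,a')$, where $K$ is a clause and $a'\in[k]$. Put these copies into $S_{aj}$ in the following two cases:
\begin{itemize}
\item $a<a'$ and the assignment $j$ of group $a$ satisfies $K$;
\item $a=a'$ and the assignment $j$ of group $a$ does not satisfy $K$.
\end{itemize}
The copies of $(K,a')$ avoid $\bigcup_aS_{aJ_a}$ exactly when $a'$ is the first group that satisfies $K$ under $J$. Hence
\[
\kappa(J)=L\,(km-{\rm sat}(J)).
\]
We have $M=kmL$, and we take $D=6M$. Then $e\leq9k^2nmL$. Put $H=e(2n)^k$, and let $L$ be the least positive integer for which
\[
(\rho/2)^L\geq100H^2.
\]
Since $H$ grows only linearly in $L$ and $2^N\leq(2n)^k\leq8^N$, we have $N\leq L=O(N+\log m)$. This gives the bounds on $e$. From $\rho/2\leq\exp(\gamma/2)$ we also get $\exp(M\gamma/4)\geq10H$. Put $\theta_*=\max_J\theta_J$. By Proposition~\ref{prop:weights},
\begin{equation}\label{eq:total}
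\theta_*\leq\sum_J\theta_J\leq\vol(\PP)\leq H\theta_*.
\end{equation}

Let $X$ be uniform on $\PP$, and define $J$ by $X\in\PP_J$. By Proposition~\ref{prop:weights} and \eqref{eq:total}, the probability that ${\rm sat}(J)<{\rm opt}$ is at most $H(2/\rho)^L\leq1/100$. The probability that $h_{aJ_a}(X)\leq2+\gamma/2$ for some $a$ is at most $ke2^k/(10H)\leq1/20$. Outside these events, $J$ is optimal, its blocks have depth greater than $2+\gamma/2$, and all other blocks have depth at most $2$. From any point within distance $\gamma/4$ of $X$ we then recover $J$ by taking the deepest block in each group. So one sample yields an optimal assignment with probability at least $1-1/4-1/100-1/20>2/3$. We check whether this assignment satisfies $F$.

For volumes, let $\PP^\circ$ have the same parameters but with all sets $S_{aj}$ empty. Then $\theta\leq\vol(\PP^\circ)\leq H\theta$. By \eqref{eq:total}, estimates of $\vol(\PP)$ and $\vol(\PP^\circ)$ within a factor $2$ determine
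\[
\theta_*/\theta=(2/\rho)^{L(km-{\rm opt})}
\]
within a factor $4H$. Consecutive possible values differ by a factor of at least $100H^2$, so the estimates determine ${\rm opt}$. Medians of a constant number of estimates give bounded error.
\end{proof}

\begin{theorem}\label{thm:above}
Assume SETH. Let $\rho>2$ be rational, and put $\rho_0=\min\{\rho,3\}$. Fix $k\geq3$ and $\eta>0$. For $\rho$-round tropical polytopes with $e+k$ vertices and entries in $\{0,-1,-2,-\rho_0\}$, no algorithm running in time $O(e^{k-\eta})$ samples with accuracy $(\rho_0-2)/4$ or estimates the volume within a factor $2$.
\end{theorem}
\begin{proof}
A $\rho_0$-round polytope is $\rho$-round, and we may assume $\eta\leq1$. By Lemma~\ref{lm:sat}, such an algorithm would decide $q$-SAT in time $2^{(1-\eta/k)N}N^{O(1)}$ for every fixed $q$. This contradicts SETH.
\end{proof}

\subsection{Roundness Below Two}

Next we show that the exponential dependence on $k$ in Theorem~\ref{thm:lift} is necessary. As $\rho$ tends to $1$, the factor $(2-\rho)^{-k}$ is $2^{O((\rho-1)k)}$. So the following bound also has the right dependence on $\rho$ near $1$.

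\begin{theorem}\label{thm:below}
Assume Gap-ETH. There is an absolute constant $c>0$ such that for every rational $\rho\in(1,2)$ there is an $\varepsilon>0$ with the following property. For $\rho$-round tropical polytopes with $e+k$ vertices, no algorithm running in time $2^{c(\rho-1)k}$ times a polynomial in the input size samples with accuracy $\varepsilon$ or estimates the volume within a factor $2$.
\end{theorem}
\begin{proof}
Let $(G,a)$ be an instance of $(*)$ with $N$ nodes and $m$ edges. We may assume that $N$ is large and that $c_0N\leq a\leq N$. Put $\delta=\min\{\rho-1,c_0/2\}$ and $\rho_0=1+\delta$. Choose an absolute constant $\lambda_0>0$ such that $(1+\lambda)\exp(-\lambda c_0/4)\leq1/4$ for all $\lambda\geq\lambda_0$. Put $D=\lceil\lambda_0/\delta\rceil$ and $\lambda=D\delta$.

{\em The polytope.} Take a block $Y_p$ of $D$ coordinates for each node $p$ and a block $Z_{pq}$ of $2D$ coordinates for each edge $pq$, all with bound $\rho_0$. Add one or more {\em free} coordinates with bound $1$. Their number is arbitrary, subject to $e\leq2^N$. Every coordinate outside the blocks $Z_{pq}$ receives its standard vertex. Every $z\in Z_{pq}$ receives two modified copies of its standard vertex. In one copy the entries on $Y_p$ are set to $-1$, and in the other the entries on $Y_q$ are set to $-1$. The hull $\PP$ is $\rho_0$-round and has $k=2Dm\leq\Delta DN$ extra vertices. Since $\delta\geq c_0(\rho-1)/2$,
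\begin{equation}\label{eq:ksize}
(\rho-1)k\leq C_0N,\qquad\mbox{where } C_0=2\Delta(\lambda_0+1)/c_0.
\end{equation}

Let $h_p=\max_{y\in Y_p}u_y$ and $t_p=\min\{\delta,(h_p-1)_+\}$. By Lemma~\ref{lm:depth}, $\PP$ agrees up to a null set with $\widehat C$, where $C\subseteq\prod_l[0,b_l]$ is defined by
\[
u_z\geq\min\{t_p,t_q\}\qquad(pq\mbox{ an edge},\ z\in Z_{pq}).
\]
Consider the function
\[
\Phi=\sum_pt_p-\sum_{pq}\min\{t_p,t_q\}=\int_0^\delta\big(|A_s|-m(A_s)\big)\,ds,
\]
where $A_s=\{p\mid t_p>s\}$ and $m(A_s)$ counts the edges inside $A_s$. Deleting one end of each such edge leaves an independent set. Hence $\Phi\leq\delta\alpha(G)$ everywhere on $\T$. Also, $\Phi$ is $(1+\Delta)N$-Lipschitz.

{\em Volume bounds.} Put
\[
V_0=\rho_0^{2Dm}\exp\big(\lambda(a-c_0N/4)\big).
\]
Suppose that $G$ has an independent set $A$ of size $a$. Then $C$ contains the box obtained from $\prod_l[0,b_l]$ by restricting the blocks $Y_p$ with $p\notin A$ to $[0,1]^D$. Since $\log\rho_0\geq\delta(1-\delta/2)$, and since $\vol(\widehat C)\geq|C|$ because of a free coordinate,
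\begin{equation}\label{eq:yes}
\vol(\PP)\geq\rho_0^{2Dm+Da}\geq V_0\qquad\mbox{if }\alpha(G)\geq a.
\end{equation}

Now let $G$ be arbitrary. Put $\beta=a-c_0N/2>0$ and $C^-=C\cap\{\Phi\leq\delta\beta\}$. For $0\leq\tau\leq1$, the map $u\mapsto(1-\tau)u+\tau{\bf 1}$ on $C$ multiplies every $t_p$, and thus $\Phi$, by $1-\tau$. So $C$ and $C^-$ are star-shaped about ${\bf 1}$. Where $\Phi\leq\delta\beta$, integrating out the blocks $Z_{pq}$ gives
\begin{align*}
\prod_{pq}\big(\rho_0-\min\{t_p,t_q\}\big)^{2D}
&\leq\rho_0^{2Dm}\exp\Big(-D\sum_{pq}\min\{t_p,t_q\}\Big)\\
&\leq\rho_0^{2Dm}\exp(\lambda\beta)\prod_p\exp(-Dt_p),
\end{align*}
where the first step uses $\rho_0\leq2$. The integral of $\exp(-Dt_p)$ over the block $Y_p$ is
\[
1+\int_0^\delta D(1+t)^{D-1}\exp(-Dt)\,dt\leq1+\lambda.
\]
Lemma~\ref{lm:transfer} therefore gives
\begin{equation}\label{eq:no}
\vol\big(\PP\cap\{\Phi\leq\delta\beta\}\big)\leq e\,(1+\lambda)^N\rho_0^{2Dm}\exp(\lambda\beta)\leq e\,4^{-N}V_0\leq2^{-N}V_0.
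\end{equation}

{\em The tests.} If $\alpha(G)\leq a-c_0N$, then $\Phi\leq\delta(a-c_0N)$ everywhere, and $\vol(\PP)\leq2^{-N}V_0$ by \eqref{eq:no}. By \eqref{eq:yes}, a volume estimate separates the two cases of $(*)$.

If $\alpha(G)\geq a$, then \eqref{eq:yes} and \eqref{eq:no} show that a uniform point has $\Phi>\delta\beta$ with probability at least $1-2^{-N}$. Put $\varepsilon=\delta c_0/(2+2\Delta)\leq1/4$. A sample with accuracy $\varepsilon$ then has $\Phi>\delta(a-c_0N)$ with probability at least $2/3$. So one sample also separates the two cases.

With one free coordinate we have $e=O(N)$. By \eqref{eq:ksize}, an algorithm as in the statement with $c=c_0/(2C_0)$ would contradict $(*)$.
\end{proof}

\subsection{Sampling in Polynomial Time}

\begin{corollary}\label{cor:regimes}
Fix a rational $\rho>1$. Let $k(e)$ be a nondecreasing function with nonnegative integer values, computable in time polynomial in $e$. Consider $\rho$-round tropical polytopes with at most $e+k(e)$ rational vertices, and samplers whose time is polynomial in the input size and $1/\varepsilon$.
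\begin{enumerate}
\item Let $\rho<2$. Such a sampler exists if $k(e)=O(\log e)$. Under Gap-ETH, none exists if $k(e)/\log e\to\infty$.
\item Let $\rho>2$. Such a sampler exists if $k(e)$ is bounded. Under ETH, none exists otherwise.
\end{enumerate}
The same statements hold for volume estimation.
\end{corollary}
\begin{proof}
The algorithms come from Theorem~\ref{thm:lift} and Proposition~\ref{prop:cells}. For the first lower bound, use the construction of Theorem~\ref{thm:below} and add free coordinates until $k(e)\geq\Delta DN$. This happens at some $e=2^{o(N)}$, so polynomial time contradicts $(*)$.

For the second, apply Lemma~\ref{lm:sat} to a 3-CNF formula, with roundness $\min\{\rho,3\}$ and with $k=\min\{k(N),N\}$. Since $e\geq N$, we have $k\leq k(e)$. Since $k\to\infty$, we have $e=2^{o(N)}$, and polynomial time contradicts ETH.
\end{proof}

\section{HAR Sampling with One Extra Vertex}\label{sec:har}

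The smallest case of the construction in Section~\ref{sec:above} gives an unconditional lower bound for a large class of HAR samplers.

\begin{definition}[Segment Sampler]
A {\em segment sampler} on $\PP$ is a Markov chain that, at the point $x$, chooses a tropical or ordinary line segment $\Gamma$ with $x\in\Gamma\subseteq\PP$. It then moves to a point of $\Gamma$ that is uniform for tropical arc length. The segment may be chosen by any measurable randomized rule, depending on both $x$ and $\PP$.
\end{definition}

The extrapolation samplers of~\cite[Algorithms 7 and 8]{YMB} have this form. Any segment sampler with symmetric transition probabilities preserves the uniform distribution. The proof below is a bottleneck argument in the sense of Sinclair and Jerrum~\cite{SJ}.

\begin{theorem}\label{thm:slow}
For every $\rho>2$ there is a $c>0$ such that the following holds for all large odd $e$. There are a $\rho$-round tropical polytope $\PP\subset\T$ with $e+1$ vertices and a subset $A_1\subset\PP$ containing at least one third of its volume, with this property. Every segment sampler that preserves the uniform distribution $\mu$ on $\PP$, when started uniformly on $A_1$, remains at total variation distance at least $1/4$ from $\mu$ for $\exp(ce)$ steps.
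\end{theorem}
\begin{proof}
We may assume $\rho=2+\gamma\leq3$. Use the polytope of Section~\ref{sec:above} with $k=1$, $n=2$ and $R=\emptyset$, so that $e=2D+3$. We drop the index $a$. Let
\[
\NN=\{x\in\PP\mid h_1\leq2+\gamma/2\mbox{ and } h_2\leq2+\gamma/2\}.
\]
For $j=1,2$, let $A_j$ consist of the points of $\PP\cap\OO$ at which $h_j>2+\gamma/2$ and $z_j$ is strictly deeper than $z_{3-j}$. By \eqref{eq:choose}, the sets $A_1$, $A_2$ and $\NN$ partition $\PP$ up to a null set. In the notation of Proposition~\ref{prop:weights}, we have $|C_j|=\Lambda\rho^D$, and the part of $C_j$ with $h_j\leq2+\gamma/2$ has measure $\Lambda(2+\gamma/2)^D$. Lemma~\ref{lm:transfer} gives
\begin{equation}\label{eq:neck}
\mu(\NN)\leq e\left(\frac{2+\gamma/2}{2+\gamma}\right)^D.
\end{equation}
By symmetry, $1/3\leq\mu(A_1)=\mu(A_2)\leq1/2$ for large $e$.

Suppose that a segment $\Gamma\subseteq\PP$ contains points $x\in A_1$ and $x'\in A_2$. The part of $\Gamma$ between them is the segment from $x$ to $x'$ of the same kind, so it lies in $\OO$. Along this part, the function $g(y)=y_{z_1}-y_{z_2}$ goes from negative to positive and vanishes at exactly one point $y^*$. This is clear for an ordinary segment. On the tropical segment $y=x\oplus(\ell\odot x')$, the function $g$ has slope $1$ for $\ell$ between $x_{z_1}-x'_{z_1}$ and $x_{z_2}-x'_{z_2}$, and it is constant and nonzero on either side.

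By \eqref{eq:choose}, we have $h_2\leq2$ before $y^*$ and $h_1\leq2$ after $y^*$. By continuity, both inequalities hold at $y^*$. Since depths are $1$-Lipschitz, $x$ and $x'$ are farther than $\gamma/2$ from $y^*$, and the arc of length $\gamma$ centered at $y^*$ lies in $\NN$. Both kinds of segments are geodesics for $\dtr$, so $\Gamma\subseteq B_\rho$ has length at most $2\rho$. Thus at least a fraction $\gamma/(2\rho)$ of $\Gamma$ lies in $\NN$.

It follows that, from any point of $A_1$ and for any choice of segment, the probability of moving to $A_2$ is at most $2\rho/\gamma$ times the probability of moving to $\NN$. Let $X_0,X_1,\ldots$ be the stationary chain. Since $X_1$ has law $\mu$,
\[
\Pr[X_0\in A_1,\ X_1\notin A_1]\leq(1+2\rho/\gamma)\,\mu(\NN).
\]
A union bound over the steps gives
\[
\Pr[X_t\notin A_1\mid X_0\in A_1]\leq3t\,(1+2\rho/\gamma)\,\mu(\NN).
\]
By \eqref{eq:neck}, this is at most $1/4$ for $t\leq\exp(ce)$ if $c$ is small and $e$ is large. Since $\mu(A_1)\leq1/2$, the theorem follows.
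\end{proof}

\begin{remark}
In this example the central polytrope $\QQ$ satisfies $h_1,h_2\leq2$, so $\QQ\subseteq\NN$. The threshold therefore also has a purely geometric form. With one extra vertex, $\vol(\PP)/\vol(\QQ)$ is at most $1/(2-\rho)$ in every dimension if $\rho<2$, while it can be exponentially large in $e$ for every $\rho>2$.
\end{remark}

\section{Conclusion}

For $\rho<2$, any uniform sampler for polytropes extends to $\rho$-round tropical polytopes with $k$ extra vertices, using an expected number of calls that is bounded independently of the dimension. For $\rho>2$, under SETH, no method improves on enumerating the cells by more than a fixed polynomial factor when $k$ is fixed. In that range a symmetric rule for drawing tropical line segments cannot give rapid mixing on all tropical polytopes, even on those with $e+1$ vertices.

Two questions remain. At $\rho=2$, the lower bound of Theorem~\ref{thm:below} and the upper bound of Proposition~\ref{prop:cells} both apply, but they do not match. We do not know whether the time can then be bounded by a function of $k$ times a fixed polynomial. We also do not know whether the base of the exponential in the running time must grow without bound as $\rho$ approaches $2$ from below.

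\end{document}
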